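# Why Multiple Choice? Mean Estimation from Nearly Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be paid to estimate the mean of $n$ agents' probabilistic beliefs to within $\delta$, when each agent may give any answer whose expected payment is within $\tau$ of the best. Let $N=\min\{\sqrt n,1/\delta\}$. Asking for numbers and paying by a smooth scoring rule costs $\Theta(\tau N^2/\delta^2)$. We show that randomized multiple-choice questions cost only $\Theta(\tau N/\delta^2)$, that no one-round protocol is asymptotically cheaper, and that every one-round protocol attaining this cost must resemble a multiple-choice survey. For any fixed number $r$ of questions per agent, we prove that the optimal cost is $\Theta(\tau N^{1/r}/\delta^2)$. It is attained by asking successively coarser questions at successively higher stakes.

## 1. Introduction

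A clinic that is ordering vaccines would like to know what fraction of its patients will come in for a dose. It can ask each patient how likely she is to come, and reward her later according to her answer and what she did. Kahng, Kehne & Procaccia (2020) studied how to do this with multiple-choice questions. They showed that with $n$ agents and $k$ choices per question, the optimal worst-case mean squared error for the mean is $\Theta(1/(nk^2))$.

Their reason for offering few choices is that precise answers are mentally taxing. Within their model, however, agents optimize perfectly. More choices are therefore always better, and arbitrarily small payments suffice. Now suppose that a patient will not trouble herself over the last few cents of her reward. She may then shade her answer, and if all patients shade in the same direction, averaging does not help. The clinic has to ask:

> "Which questions buy an accurate estimate for the least money, when respondents only approximately maximize their rewards?"

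We allow questions of any form and find that multiple-choice questions emerge as the answer.

### 1.1. Our Approach and Results

Agent $i$ has a value $p_i\in[0,1]$. Faced with a question, she may give any answer that costs her at most $\tau$ in expected payment. We seek the least expected total payment that guarantees error $\delta$ for the mean. Throughout, let
$$N:=\min\{\sqrt n,\,1/\delta\}.$$
Our results hold for both mean absolute error and root mean squared error.

| Questions allowed per agent | Least cost |
|---|---|
| One, paid by a smooth scoring rule | $\Theta(\tau N^2/\delta^2)$ |
| One, of any kind | $\Theta(\tau N/\delta^2)$ |
| A fixed number $r$, of any kind | $\Theta(\tau N^{1/r}/\delta^2)$ |
| Any number, of any kind | $\Omega(\tau/\delta^2)$ and $O(\tau\log^2(2N)/\delta^2)$ |

In a large population the first three costs scale as $\delta^{-4}$, $\delta^{-3}$ and $\delta^{-2-1/r}$. The upper bounds in the last three rows use strategyproof multiple-choice questions that do not depend on earlier answers. The lower bounds allow arbitrary answer sets, randomization, unequal stakes and adaptivity.

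To see why fewer choices can help, suppose that payments lie in $[0,1]$. Under the quadratic scoring rule every agent can drift by $\sqrt\tau$, so the error does not vanish as $n$ grows. A $k$-choice question can instead put a stake of about $1/k$ on each boundary between choices. Then only agents within about $\tau k$ of a boundary can answer incorrectly. With randomly shifted boundaries the bias is $O(\tau k)$ and the noise is $O(1/(k\sqrt n))$. These are balanced at
$$k=\Theta\big(1+(n\tau^2)^{-1/4}\big),$$
so a larger population should be offered fewer choices. The resulting mean squared error, $\Theta(\tau/\sqrt n+\tau^2)$, is optimal among all one-round protocols (Corollary 1).

The most involved result is the lower bound for $r$ rounds. There a protocol can use an agent's early, slightly wrong answers to aim its later incentives at her.

### 1.2. Related Work

Our estimation problem is that of Kahng et al. (2020), which rests on the characterization of truthful multiple-choice questions by Lambert & Shoham (2009). Our one-round estimator is essentially their randomly shifted grid, equipped with payments. Random shifts go back to Roberts (1962). They and related devices have been refined for communication-limited estimation (Ben Basat et al., 2021; Lau & Scarlett, 2026), where senders follow the protocol.

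Approximate best response was studied by Radner (1980), and we impose it at every decision, in the spirit of Mailath et al. (2005). Harrison (1989) stressed that flat payoffs undermine experiments, and Danz et al. (2022) document systematically biased belief reports under a scoring rule. Bao & Takatsu (2025) prove that, for a broad class of proper scoring rules, the error of a near-optimal report cannot shrink faster than the square root of its regret. The closest precursor of our one-round upper bound is Chetty (2012). He observed that optimization frictions distort estimates from discrete choices linearly, but estimates from continuous choices at a square-root rate. He does not consider the design of questions.

Li et al. (2022) and Neyman et al. (2021) optimize scoring rules to induce one forecaster to acquire information. The former find that a two-choice rule is optimal for a one-dimensional state with known prior. Cowgill (2026) examines small menus under approximate choice in a contracting problem. Roth & Schoenebeck (2012) and Cai et al. (2015) study the cost of estimation when participation or effort is costly. To our knowledge, the least cost of estimation from approximate best responses has not been determined before, for any number of rounds.

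We use several standard tools: the convex and threshold representations of scoring rules (Savage, 1971; Schervish, 1989), the correction terms of two-phase sampling and multilevel Monte Carlo (Neyman, 1938; Giles, 2008), Yao's principle (Yao, 1977), and the two-hypothesis method (Tsybakov, 2009).

## 2. The Model

Each agent $i\in[n]$ knows the probability $p_i$ that her outcome $X_i\in\{0,1\}$ equals 1. Outcomes are unaffected by answers and are observed only after the estimate is due. We wish to estimate $\bar p:=\frac1n\sum_i p_i$.

An *$r$-round interview* is a game tree. In each round a chance move draws a question, from a distribution that may depend on the earlier rounds, and the agent picks an answer. Each leaf specifies payments $\ell(0),\ell(1)\ge0$, and the agent receives $\ell(X_i)$. An *estimator* $q$ visits the agents in turn. It announces an interview, which may be any randomized function of the earlier interviews, and conducts it. At the end it outputs a number, also denoted $q$. It can skip an agent by offering a single answer and no payment.

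For a node $h$, let $V_h(x)$ be the expected payment of an agent with value $x$ who plays optimally from $h$. Thus $V_h(x)=(1-x)\ell(0)+x\ell(1)$ at a leaf, $V_h$ is the expectation over children at a chance node, and $V_h=\max_aV_{ha}$ at a decision node. Every $V_h$ is convex and nonnegative. Answer sets may be infinite. We assume only that these functions are finite and that optimal answers exist and can be chosen measurably.

The *regret* of answer $a$ at $h$ is
$$R_{h,a}(x):=V_h(x)-V_{ha}(x).$$
Given a tolerance $\tau>0$, the answer is *admissible* for agent $i$ if $R_{h,a}(p_i)\le\tau$. A *behavior* is any rule for choosing admissible answers as a function of what has happened so far. We define
$$\mathsf{mse}(q)=\sup\mathbb E[(q-\bar p)^2],\qquad \mathsf{mae}(q)=\sup\mathbb E|q-\bar p|,\qquad \mathsf{cost}(q)=\sup\mathbb E[\text{total payment}],$$
with suprema over all $p\in[0,1]^n$ and all behaviors.

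Fix $0<\delta\le1/40$, and call $q$ *$\delta$-accurate* if $\mathsf{mae}(q)\le\delta$. All the estimators we construct satisfy the stronger condition $\mathsf{mse}(q)\le\delta^2$.

Finally, write $I(y,s):=[y-s,y+s]$. The *curvature* at $h$ is the measure $\mu_h:=V_h''$ on $(0,1)$. The *stake* of an interview is $b:=V_{\rm root}(0)+V_{\rm root}(1)$.

## 3. Guarantees for a Single Question

When $r=1$ we may treat the chance move as part of the announcement. An interview is then a single question, with one function $V$, curvature $\mu$ and stake $b$.

Call a question *$L$-smooth* if $\mu(J)\le Lb|J|$ for every interval $J\subseteq[\frac18,\frac78]$. All multiples of a fixed scoring rule with twice continuously differentiable $V$ are $L$-smooth for a common $L$. The quadratic rule, which pays $S(1-(a-X_i)^2)$ for the answer $a\in[0,1]$, is 1-smooth for every scale $S$.

**Theorem 1.** *The least cost of a $\delta$-accurate one-round estimator is $\Theta(\tau N/\delta^2)$, and multiple-choice questions attain it. If all questions must be $L$-smooth, for a fixed $L\ge1$, then the least cost is $\Theta(\tau N^2/\delta^2)$.*

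The curvature of a multiple-choice question sits entirely on the boundaries between its choices. The next theorem shows that an approximate form of this is necessary. Call $y\in[\frac14,\frac34]$ a *cliff* of a question if
$$\mu(I(y,5\delta))>\frac{\tau}{5\delta}.$$
Let $K_i$ be the largest number of cliffs of agent $i$'s question whose intervals $I(y,5\delta)$ are disjoint.

**Theorem 2.** *Every $\delta$-accurate one-round estimator $q$ satisfies*
$$\Omega(N/\delta)\le\mathbb E\sum_iK_i\le\frac{160\,\delta}{\tau}\,\mathsf{cost}(q).$$

If $q$ has cost of the optimal order, it therefore has $\Theta(N/\delta)$ such intervals in expectation. Their total length averages only $O(1/\sqrt n)$ per agent. Yet they carry curvature $\Omega(\tau N/\delta^2)$, which by Lemmas 2(a) and 3 below is a constant fraction of all the expected curvature in $[\frac18,\frac78]$.

We first prove the upper bounds, and then develop the lower-bound method, which Section 4 reuses.

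### 3.1. Upper Bounds

A *grid question* with spacing $g>0$ and margin $z>0$ is defined as follows. Draw $U$ uniformly from $[0,g)$, and let $G=U+g\mathbb Z$ and $T=G\cap[0,1]$. Ask the agent which of the intervals cut out by $T$ contains her value $x$. For $t\in T$, let $a(t)=1$ if the chosen interval lies above $t$, and $a(t)=0$ otherwise. If her outcome is $X$, pay her
$$\frac\tau z\sum_{t\in T}\big(a(t)X+(1-a(t))\,t\big).$$
We allow $g>1$. In that case the agent gets a yes/no question with probability $1/g$ and is otherwise skipped.

**Lemma 1.** *Let $v=g\min\{g,1\}$ and $Q=g\sum_{t\in T}a(t)$. Under any behavior:*

*(a) $a(t)=\mathbb 1[t<x]$ whenever $|t-x|>z$;*

*(b) $|\mathbb EQ-x|\le z$, and the expected payment is at most $\tau/(gz)$;*

*(c) if $2z<\min\{g,1\}$, then $\mathbb E(Q-x)^2\le4v$.*

*Proof.* The truthful answer maximizes the expectation of every term of the payment. The regret of any answer is therefore $\frac\tau z\sum|t-x|$, summed over the $t$ with $a(t)\ne\mathbb 1[t<x]$. This gives (a).

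For (b), note that $\mathbb E[g\sum_{t\in T}f(t)]=\int_0^1f$ for any fixed $f$. By (a),
$$\mathbb 1[t<x-z]\le a(t)\le\mathbb 1[t\le x+z],$$
which bounds the bias. The payment is at most $\tau|T|/z$, and $\mathbb E|T|=1/g$.

For (c), let $Q_0=g\,|G\cap[0,x)|$ be the truthful value of $Q$. If $\phi$ is the fractional part of $x/g$, then
$$\mathbb E(Q_0-x)^2=g^2\phi(1-\phi)\le v.\tag{1}$$
At most one grid point lies within $z$ of $x$, and there is one with probability $2z/g$. Hence $\mathbb E(Q-Q_0)^2\le2gz\le v$, and (c) follows. □

Suppose that each interview produces an estimate $Q_i$ that, conditionally on the earlier interviews, has bias at most $z$ and mean squared error at most $\sigma^2$. Split $Q_i-p_i$ into its conditional mean and a martingale difference. Martingale differences are orthogonal, so $q=\frac1n\sum_iQ_i$ satisfies
$$\sqrt{\mathsf{mse}(q)}\le z+\sigma/\sqrt n.\tag{2}$$

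*Proof of the upper bounds in Theorem 1.* Ask independent grid questions with
$$v=n\delta^2/16,\qquad g=\max\{\sqrt v,v\},\qquad z=\delta/10.$$
Then $g\min\{g,1\}=v$ and $2z<\min\{g,1\}$. Lemma 1 and Equation (2) give $\sqrt{\mathsf{mse}(q)}\le\delta/10+\delta/2$. Since $n/g\le16N/\delta$, the cost is at most $n\tau/(gz)\le160\,\tau N/\delta^2$.

For smooth questions, sample $\min\{n,\lceil\delta^{-2}\rceil\}\le2N^2$ agents without replacement, and use the quadratic rule with $S=4\tau/\delta^2$. Each answer is within $\delta/2$ of the truth, and the sampling error has standard deviation at most $\delta/2$. The cost is at most $8\tau N^2/\delta^2$. □

### 3.2. Lower Bounds

We begin with some consequences of convexity. Let
$$\Delta_sV(y):=V(y+s)+V(y-s)-2V(y).$$

**Lemma 2.** *Let $V\ge0$ be convex on $[0,1]$ with curvature $\mu$. The following hold whenever the intervals involved lie in $(0,1)$.*

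*(a) $\mu([u,1-u])\le(V(0)+V(1))/u$.*

*(b) $\mu(I(y,s))\le\Delta_{2s}V(y)/s$.*

*(c) $\int_{I(y,u)}\Delta_sV(x)\,dx\le s^2\mu(I(y,u+s))$.*

*(d) If answer $a$ is optimal for the value $y$ at node $h$, then*
$$\Delta_sV_h(y)-\Delta_sV_{ha}(y)=R_{h,a}(y+s)+R_{h,a}(y-s)\ge0,$$
*and $R_{h,a}(x)\le|x-y|\,\mu_h(J)$ for every closed interval $J$ containing $x$ and $y$.*

*Proof.* Parts (b) and (c) follow from the identity
$$\Delta_sV(y)=\int(s-|t-y|)_+\,d\mu(t).$$
For (a), take $y=\frac12$, use $\Delta_sV(\frac12)\le V(0)+V(1)$, and let $s\uparrow\frac12$.

The identity in (d) holds because $R_{h,a}(y)=0$. For the last claim, take a supporting line of $V_{ha}$ at $y$. It also supports $V_h$ at $y$, and $R_{h,a}(x)$ is at most the gap between $V_h$ and this line at $x$. The slopes of $V_h$ between $y$ and $x$ differ from the slope of the line by at most $\mu_h(J)$. □

All our cost lower bounds use random instances of the following form. Put $w:=5\delta\le\frac18$, and draw one uniform sign $\theta\in\{\pm1\}$ for the whole population. Independently, each agent is of one of two equally likely kinds.

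- A *decoy* has a uniform value in $\{0,1\}$ and answers optimally.
- An *active* agent draws an *anchor* $Y_i\in[\frac14,\frac34]$, along with any auxiliary variables, independently of $\theta$. Her value is $p_i=Y_i+\theta w$.

An active agent follows a *masking rule*. This rule gives admissible answers without using $\theta$, until it declares her *exposed*, again without using $\theta$. From then on she answers optimally for $p_i$. If she is never exposed, she is *hidden*.

An agent's *record* consists of her transcript, her status (decoy, exposed or hidden), and one number: $Y_i$ if she is hidden, and $p_i$ otherwise. For distributions with densities $f,f'$, let
$$H(f,f')=\int\big(\sqrt f-\sqrt{f'}\big)^2\le2$$
be the squared Hellinger distance. Given the interview announced to agent $i$, define:

- $b_i$, its stake;
- $e_i$, the probability that an active agent is exposed in it;
- $H_i$, the squared Hellinger distance between the laws of an active agent's record under $\theta=1$ and $\theta=-1$.

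**Lemma 3.** *For any masking rule and any $\delta$-accurate estimator $q$,*
$$\mathbb E\sum_ib_i\le4\,\mathsf{cost}(q)\qquad\text{and}\qquad\mathbb E\sum_i\Big(\frac{4e_i}n+32H_i\Big)>1.$$

*Proof.* Fixing the random choices in the instance yields a vector $p$ and a behavior. So the average payment and average absolute error are at most $\mathsf{cost}(q)$ and $\delta$. Independently of her announced interview, agent $i$ is a decoy with value 0 with probability $\frac14$, and likewise with value 1. Her expected payment is thus at least $\mathbb Eb_i/4$, which proves the first claim.

Suppose that the second claim fails. Then $\mathbb E\sum_ie_i\le n/4$ and $\mathbb E\sum_iH_i\le1/32$. Let $m_i$ be the conditional expectation of $\theta$ given the first $i$ announcements and records. An announcement carries no new information about $\theta$.

Condition on everything up to the $i$th announcement. Let $\alpha$ be the conditional probability that $\theta=1$, and let $f_\pm$ be the densities of the $i$th record under $\theta=\pm1$. By Bayes' rule, the conditional expectation of $(m_i-m_{i-1})^2$ is
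$$4\alpha^2(1-\alpha)^2\int\frac{(f_+-f_-)^2}{\alpha f_++(1-\alpha)f_-}\le4\alpha(1-\alpha)H(f_+,f_-)\le\frac{H_i}2.$$
The first inequality uses the Cauchy–Schwarz bound
$$\big(\sqrt{f_+}+\sqrt{f_-}\big)^2\le\frac{\alpha f_++(1-\alpha)f_-}{\alpha(1-\alpha)}.$$
The second uses $H(f_+,f_-)=H_i/2$, which holds because decoys contribute nothing. Since $(m_i)$ is a martingale with $m_0=0$, we get $\mathbb Em_n^2\le1/64$, and so $\mathbb E|m_n|\le1/8$.

Let $n'$ be the number of hidden agents. Then $\mathbb En'=\frac12(n-\mathbb E\sum_ie_i)\ge3n/8$. Moreover $n\bar p=A+\theta wn'$, where $A$ and $n'$ are determined by the records. Given all announcements and records, the two signs have probabilities $(1\pm m_n)/2$. Any estimate of $n\bar p$ therefore has conditional expected error at least $wn'(1-|m_n|)$. It follows that
$$\mathbb E|q-\bar p|\ge\frac wn\big(\mathbb En'-n\,\mathbb E|m_n|\big)\ge\frac w4>\delta,$$
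a contradiction. □

To bound $H_i$ we use two standard facts. Applying the same randomized map to two distributions cannot increase $H$. In particular, we may append variables to a record. And if one component has the same law under both distributions, then $H$ is the average of the conditional distances given that component.

We also need noise that conceals small shifts. Let $\xi$ have density $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Then $\psi\le1$ and $\int((\sqrt\psi)')^2=\pi^2/4$. The inequality $\|f(\cdot+s)-f\|_2\le|s|\,\|f'\|_2$, applied to $f=\sqrt\psi$, gives for every $u>0$
$$H\big(\operatorname{law}(u\xi+w),\operatorname{law}(u\xi-w)\big)\le10\,(w/u)^2.\tag{3}$$

*Proof of Theorem 2 and the lower bounds in Theorem 1.* Let $u=\delta N/8\le\frac18$. An active agent draws $Z$ uniformly from $[\frac38,\frac58]$ and takes the anchor $Y=Z+u\xi$. She is exposed if $I(Z,u)$ contains a cliff of her question. Otherwise she answers optimally for $Y$. In that case $Y$ is not a cliff, so by Lemma 2(d) her regret is at most $w\,\mu(I(Y,w))\le\tau$.

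Append $Z$ to the record. Exposure depends on $Z$ but not on $\xi$. A hidden agent's record does not depend on $\theta$. Given $Z$, an exposed agent's record is a function of her value $Z+u\xi+\theta w$. Equation (3) therefore gives $H_i\le10e_i(40/N)^2$. Since $n\ge N^2$, Lemma 3 yields
$$\mathbb E\sum_ie_i=\Omega(N^2).\tag{4}$$

By maximality, every cliff lies within $2w$ of one of the $K_i$ chosen cliffs. As $Z$ has density at most 4,
$$e_i\le8(u+2w)K_i\le81\,\delta NK_i.$$
Together with (4), this gives $\mathbb E\sum_iK_i=\Omega(N/\delta)$. On the other hand, Lemma 2(a) gives $K_i\tau/w\le\mu([\frac18,\frac78])\le8b_i$. By Lemma 3, $\mathbb E\sum_iK_i\le160\,\delta\,\mathsf{cost}(q)/\tau$. This proves Theorem 2, and hence $\mathsf{cost}(q)=\Omega(\tau N/\delta^2)$.

Finally, an $L$-smooth question can have a cliff only if $2Lb_iw>\tau/w$. So $e_i\le2Lw^2b_i/\tau$, and (4) and Lemma 3 give $\mathsf{cost}(q)=\Omega(\tau N^2/(L\delta^2))$. □

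## 4. Estimation with Follow-Up Questions

A single question has two jobs. Its choices must be fine enough to keep the noise small, and the stake on each boundary must be high enough to keep the bias small. Several questions can share these jobs.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $r\ge1$, the least cost $B_r$ of a $\delta$-accurate $r$-round estimator satisfies*
$$c\,\max\{1,\,8^{-r}N^{1/r}\}\,\frac\tau{\delta^2}\;\le\;B_r\;\le\;176\,r^2N^{1/r}\frac\tau{\delta^2}.$$
*In particular, $B_r=\Theta(\tau N^{1/r}/\delta^2)$ for every fixed $r$.*

Taking $r=\lceil\log_2(2N)\rceil$ gives the last row of the table in Section 1.1.

### 4.1. A Fine-to-Coarse Estimator

Follow-up questions in surveys usually narrow down the previous answer (Hanemann et al., 1991). Ours go the other way. Each round keeps a random subset of the previous boundaries and asks about them again at higher stakes. Changed answers measure the bias of the previous round.

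Set
$$v=\frac{n\delta^2}{44r},\qquad\rho=\lceil3N^{1/r}\rceil,\qquad g_j=\rho^{j-1}\max\{\sqrt v,v\},\qquad z_j=\rho^{-j}\min\{\sqrt v,1\},$$
so that $g_jz_{j-1}=v$ for $j\in[r]$.

Let $G_1$ be a uniformly shifted grid of spacing $g_1$. After round $j$, draw $G_{j+1}$ uniformly from the $\rho$ subgrids of $G_j$ with spacing $g_{j+1}$. Each $G_j$ is then a uniformly shifted grid. Round $j$ is the grid question on $T_j=G_j\cap[0,1]$ with margin $z_j$, and the payments of the rounds are added. If $a_j$ is the answer in round $j$, we estimate the agent's value $x$ by
$$Q=g_1\sum_{t\in T_1}a_1(t)+\sum_{j=2}^rg_j\sum_{t\in T_j}\big(a_j(t)-a_{j-1}(t)\big).$$

**Lemma 4.** *Under any behavior, $|\mathbb EQ-x|\le z_r$ and $\mathbb E(Q-x)^2\le11rv$. The expected payment is at most $r\rho\tau/v$.*

*Proof.* An answer does not affect later questions or their payments. Its regret is therefore the same as in a lone grid question, and Lemma 1(a) and (b) apply to every round. The expected payment is at most $\sum_j\tau/(g_jz_j)=r\rho\tau/v$.

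Given the first $j-1$ rounds, each point of $T_{j-1}$ belongs to $T_j$ with probability $1/\rho$. So for $j\ge2$,
$$\mathbb E\Big[g_j\sum_{t\in T_j}a_{j-1}(t)\Big]=\mathbb E\Big[g_{j-1}\sum_{t\in T_{j-1}}a_{j-1}(t)\Big].$$
Thus $\mathbb EQ$ telescopes to $\mathbb E[g_r\sum_{t\in T_r}a_r(t)]$, which is within $z_r$ of $x$.

For the second moment, put $a_0(t)=\mathbb 1[t<x]$ and write $Q=Q_0+\sum_{j=1}^rD_j$, where
$$Q_0=g_1\sum_{t\in T_1}a_0(t),\qquad D_j=g_j\sum_{t\in T_j}\big(a_j(t)-a_{j-1}(t)\big).$$
Every mistake in every round occurs at a point of $G_1$ within $z_1$ of $x$. There is at most one such point, because $2z_1<g_1$. Hence $|D_j|\in\{0,g_j\}$.

Moreover, $D_j\neq0$ requires a point of $G_j$ within $z_{j-1}$ of $x$, which has probability at most $2z_{j-1}/g_j$. So $\mathbb ED_j^2\le2v$. Since the $g_j$ grow by a factor of at least 3,
$$\Big(\sum_jD_j\Big)^2\le\frac94\max_jD_j^2\le\frac94\sum_jD_j^2.$$
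With Equation (1), this gives $\mathbb E(Q-x)^2\le2v+9rv\le11rv$. □

*Proof of the upper bound in Theorem 3.* Interview the agents with independent grids and average the estimates. We have $z_0\le\delta N$ and $\rho^r\ge3N$, so $z_r\le\delta/3$. By Equation (2), $\sqrt{\mathsf{mse}(q)}\le\delta/3+\delta/2$. The cost is at most $nr\rho\tau/v=44r^2\rho\tau/\delta^2$, and $\rho\le4N^{1/r}$. □

### 4.2. A Matching Lower Bound

We first give a bound that does not depend on the number of rounds.

**Lemma 5.** *Every $\delta$-accurate estimator has cost $\Omega(\tau/\delta^2)$.*

*Proof.* Let the anchor $Y$ be uniform on $[\frac38,\frac58]$. At each node $h$, an active agent gives an answer $a$ that is optimal for $Y$, unless
$$R_{h,a}(Y+w)+R_{h,a}(Y-w)>\tau,$$
in which case she is exposed. This is a masking rule.

Consider the play in which she answers optimally for $Y$ throughout. The nonnegative quantity $\Delta_wV_h(Y)$ is preserved in expectation at chance nodes. By Lemma 2(d), it drops by $R_{h,a}(Y+w)+R_{h,a}(Y-w)$ at decision nodes. By Lemma 2(c) and (a), the expected total drop is therefore at most
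$$\mathbb E\,\Delta_wV_{\rm root}(Y)\le4w^2\mu_{\rm root}([\tfrac14,\tfrac34])\le16w^2b_i.$$
Markov's inequality gives $e_i\le16w^2b_i/\tau$. Hidden records do not depend on $\theta$, so $H_i\le2e_i$. Lemma 3 completes the proof. □

This argument gives away $\theta$ at the first exposure. To do better, we let the agent disclose her anchor gradually, one scale per round. Whenever she is exposed, the undisclosed scales still conceal $\theta$.

Let $\lambda=(N/80)^{1/r}$, and assume for now that $\lambda\ge4$. Define scales $w_j=w\lambda^{r-j}$ for $0\le j\le r$, so that $w_r=w$ and $w_0=\delta N/16\le\frac1{16}$. An active agent draws $Z_0$ uniformly from $[\frac38,\frac58]$, draws independent copies $\xi_1,\dots,\xi_r$ of $\xi$, and sets
$$Z_j=Z_{j-1}+w_{j-1}\xi_j,\qquad Y=Z_r.$$
Her value $x=Y+\theta w$ satisfies $|x-Z_j|\le w_j+\dots+w_r\le2w_j$.

Define the windows $W_j=I(Z_{j-1},2w_{j-1})$ for $j\in[r]$. Since $\lambda\ge4$, the window $W_j$ contains both $x$ and $I(Z_j,4w_j)$. In particular the windows are nested, and $W_1\subseteq[\frac14,\frac34]$.

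Suppose that she reaches the decision node $h_j$ of round $j$ unexposed, and let
$$M_j=\mu_{h_j}(W_j).$$
If $M_j>\tau/(2w_j)$, she is exposed. Otherwise she answers optimally for $Z_j$, and by Lemma 2(d) her regret is at most $2w_jM_j\le\tau$. So this is a masking rule. We set $M_j=0$ if she was exposed before round $j$.

The key point is that earlier answers cannot concentrate much curvature in the current window. Whenever the agent answers optimally for a value, she can only decrease the second differences around that value.

**Lemma 6.** *In an interview with stake $b$, we have $\mathbb EM_j\le8^{j+1}w_{j-1}b$ for all $j\in[r]$.*

*Proof.* The node $h_1$ is independent of $Z_0$, and any fixed point lies in $W_1$ with probability at most $16w_0$. By Lemma 2(a),
$$\mathbb EM_1\le16w_0\,\mathbb E\mu_{h_1}([\tfrac14,\tfrac34])\le64w_0\,\mathbb E[V_{h_1}(0)+V_{h_1}(1)]=64w_0b.$$

Now let $j<r$, and condition on $h_j$ and $Z_0,\dots,Z_{j-1}$. These determine whether the agent is exposed in or before round $j$. If she is, then $M_{j+1}=0$. Otherwise she has not yet used $\xi_j$, so the conditional density of $Z_j$ is at most $1/w_{j-1}$ and is supported on $I(Z_{j-1},w_{j-1})$.

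Condition further on $Z_j$, and let $a$ be her answer. Average over the next question. By Lemma 2(b), the definition of $V$ at a chance node, and Lemma 2(d), the conditional expectation of $M_{j+1}$ is at most
$$\frac{\mathbb E\,\Delta_{4w_j}V_{h_{j+1}}(Z_j)}{2w_j}=\frac{\Delta_{4w_j}V_{h_ja}(Z_j)}{2w_j}\le\frac{\Delta_{4w_j}V_{h_j}(Z_j)}{2w_j}.$$
The function $V_{h_j}$ does not depend on $Z_j$. By Lemma 2(c), the average of the last expression over $Z_j$ is at most
$$\frac{(4w_j)^2}{2w_jw_{j-1}}\,\mu_{h_j}\big(I(Z_{j-1},w_{j-1}+4w_j)\big)\le\frac{8w_j}{w_{j-1}}M_j.$$
Hence $\mathbb EM_{j+1}\le8(w_j/w_{j-1})\,\mathbb EM_j$, and the lemma follows by induction. □

*Proof of the lower bound in Theorem 3.* If $\lambda<4$, then $N^{1/r}<320$ and Lemma 5 suffices. Otherwise, use the masking rule above. Let $e_{i,j}$ be the probability that an active agent is exposed in round $j$ of interview $i$, so that $e_i=\sum_je_{i,j}$. By Lemma 6 and Markov's inequality,
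$$e_{i,j}\le2\cdot8^{j+1}\,w_{j-1}w_j\,b_i/\tau.\tag{5}$$

If the agent is exposed in round $j$, append $j$ and $Z_0,\dots,Z_{j-1}$ to her record. These variables, together with the transcript up to $h_j$, have the same law under both signs. Given them, her value is
$$Z_{j-1}+(w_{j-1}\xi_j+\theta w)+\sum_{l>j}w_{l-1}\xi_l,$$
where $\xi_j,\dots,\xi_r$ are still independent with density $\psi$. The rest of her record depends on $\theta$ only through this value. Hidden records do not depend on $\theta$ at all. Equation (3) therefore gives
$$H_i\le10\sum_je_{i,j}\,(w/w_{j-1})^2.$$

Since $(w/w_{j-1})^2\ge\lambda^{-2r}\ge1/n$, Equation (5) yields
$$\frac{4e_i}n+32H_i\le324\sum_{j=1}^re_{i,j}\frac{w^2}{w_{j-1}^2}\le\frac{648\,w^2b_i}{\lambda\tau}\sum_{j=1}^r8^{j+1}=O\Big(\frac{8^r\delta^2b_i}{\lambda\tau}\Big).$$
By Lemma 3, $\mathsf{cost}(q)=\Omega(8^{-r}\lambda\tau/\delta^2)$. As $\lambda\ge N^{1/r}/80$, this and Lemma 5 prove the theorem. □

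### 4.3. Bounded Payments

In many surveys it is the reward per respondent that is limited. Our bounds settle this case too.

**Corollary 1.** *Fix $r$, and let $\tau$ be smaller than a suitable constant depending on $r$. Among $r$-round estimators that pay every agent an amount in $[0,1]$, the least mean squared error is*
$$\Theta\big(\tau\,n^{-1+1/(2r)}+\tau^2\big),$$
*and the least mean absolute error is of the order of its square root.*

*Proof.* We claim that the least cap $S$ on individual payments that permits error $\delta$, in either sense, is
$$\Theta\Big(\frac{\tau N^{1/r}}{n\delta^2}+\frac\tau\delta\Big).\tag{6}$$

For the upper bound, the estimator of Section 4.1 has $|T_j|\le1/g_j+1$. It therefore never pays an agent more than $r\rho\tau/v+2\tau/z_r$. This is of the order (6), because $z_r\ge\delta/(7\sqrt r\,4^r)$.

For the lower bound, $nS\ge B_r$ gives the first term. Under the cap every $V_h$ is $S$-Lipschitz, so an answer that is optimal for $\frac12$ has regret at most $4S\delta$ at $\frac12\pm2\delta$. If $4S\delta\le\tau$, a population whose values all equal $\frac12+2\delta$ can behave exactly like one whose values all equal $\frac12-2\delta$. This forces error at least $2\delta$, and gives the second term.

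We may replace $N$ by $\sqrt n$ in (6). Indeed, if $\delta>1/\sqrt n$, the second term dominates both before and after the replacement. Setting the resulting expression equal to 1 and solving for $\delta$ proves the corollary. □

For $r=1$, the estimator of Section 3.1 offers $\Theta(1+1/(\delta\sqrt n))$ choices. At the optimal $\delta$ this is $\Theta(1+(n\tau^2)^{-1/4})$, as stated in Section 1.1.

## 5. Discussion

Averaged over its shift, a grid question pays a truthful agent $\frac{\tau}{2gz}(1+x^2)$, which has the constant curvature of a quadratic scoring rule. The saving comes from showing the agent the boundaries before she answers. It therefore relies on the tolerance applying to the question she actually faces.

The upper bounds need only that $\tau$ bounds every agent's tolerance. They hold for any outcomes $X_i\in[0,1]$ with means $p_i$, and for agents who ignore future rounds. The lower bounds for $r\ge2$ concern agents who take future rounds into account. For fixed $r$ they also hold if $\tau$ bounds the sum of an agent's regrets over her interview, as one sees by applying them with $\tau/r$.

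We have not determined the optimal cost when the number of rounds grows with $N$. With unlimited rounds a factor of $\log^2(2N)$ separates our bounds. It would also be interesting to treat beliefs over more than two outcomes, where truthful questions correspond to power diagrams (Lambert & Shoham, 2009), and to test whether human respondents correct their answers when a question is repeated with fewer choices and higher stakes.
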